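Claude

*Autonomous unpublished manuscript*

A SHORT PROOF OF THE $O(1/k^2)$ ESTIMATE FOR NESTEROV'S METHOD OF SMOOTH CONVEX MINIMIZATION

**1.** This note gives a short proof of Theorem 1 of Nesterov [1]. That theorem concerns a convex function with Lipschitz gradient that attains its minimum on a real Hilbert space $E$. We keep the original method with its step-size search, the original constant, and the bounds on the number of evaluations.

The proof rests on one observation: the search accepts a step exactly when the new value of the function is at most *the mean of the values of the tangent plane at the two ends of the step*. In this form the test has no quadratic term, so it combines directly with the extrapolation rule, which is affine. The estimate then follows by factoring a difference of squares. The simplification lies in the derivation; the quantity that telescopes is the one in [1]. A comparison with earlier proofs closes §2.

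**2.** Let $f$ be convex and differentiable on $E$, and for some $L>0$ let

$$\|f'(x)-f'(y)\|\le L\|x-y\|,\qquad x,y\in E. \tag{1}$$

The method of [1] is as follows.

0) Take $y_0,z\in E$ with $f'(z)\ne f'(y_0)$, and set

$$a_0=1,\qquad x_{-1}=y_0,\qquad \alpha_{-1}=\|y_0-z\|/\|f'(y_0)-f'(z)\|. \tag{2}$$

1) *Iteration $k\ge0$.* a) Let $\alpha_k$ be the first of the numbers $\alpha=\alpha_{k-1},\ \alpha_{k-1}/2,\ \alpha_{k-1}/4,\dots$ that passes the test

$$f(y_k-\alpha f'(y_k))\le f(y_k)-\tfrac12\alpha\|f'(y_k)\|^2. \tag{3}$$

b) Set

$$\begin{gathered}x_k=y_k-\alpha_kf'(y_k),\qquad a_{k+1}=\tfrac12\Bigl(1+\sqrt{4a_k^2+1}\Bigr),\\ y_{k+1}=x_k+(a_k-1)(x_k-x_{k-1})/a_{k+1}.\end{gathered} \tag{4}$$

With $a_{-1}=0$ we have $a_k(a_k-1)=a_{k-1}^2$ for all $k\ge0$. Also $a_{k+1}\ge a_k+\frac12$, so $a_k\ge(k+2)/2$.

THEOREM 1 (Nesterov). *Suppose that the convex function $f$ satisfies* (1) *and attains its minimum $f^*$ at $x^*$. Put $C=4L\|y_0-x^*\|^2$. Then method* (2)–(4) *has the following properties.*

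1) *$f(x_k)-f^*\le C/(k+2)^2$ for every $k\ge0$.*

2) *For $\varepsilon>0$, a point with $f-f^*\le\varepsilon$ is reached after at most $N=\lfloor\sqrt{C/\varepsilon}\rfloor$ evaluations of $f'$ and at most $2N+\lfloor\log_2(2L\alpha_{-1})\rfloor+1$ evaluations of $f$.*

As in [1], the count covers the iterations and leaves out the preliminary choice of $\alpha_{-1}$.

PROOF. By translation we may assume that $x^*=0$ and $f^*=0$. Fix $k$, put $g=f'(y_k)$, and let $\ell(u)=f(y_k)+\langle g,u-y_k\rangle$ be the tangent plane at $y_k$. Convexity and test (3) say, respectively, that

$$\ell\le f,\qquad 2f(x_k)\le \ell(y_k)+\ell(x_k). \tag{5}$$

Define a sequence $v_k$ by the first of the formulas

$$v_k=a_ky_k-(a_k-1)x_{k-1},\qquad v_{k+1}=a_kx_k-(a_k-1)x_{k-1}. \tag{6}$$

The second is then the rule for $y_{k+1}$ in (4), multiplied by $a_{k+1}$. Thus $v_0=y_0$, $v_k-v_{k+1}=\alpha_ka_kg$, and

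$$\begin{aligned}
\|v_k\|^2-\|v_{k+1}\|^2&=\alpha_ka_k\langle g,\,v_k+v_{k+1}\rangle\\
&\ge\alpha_ka_k\bigl[\ell(v_k)+\ell(v_{k+1})\bigr]\\
&=\alpha_ka_k\bigl[a_k\bigl(\ell(y_k)+\ell(x_k)\bigr)-2(a_k-1)\ell(x_{k-1})\bigr]\\
&\ge2\alpha_ka_k^2f(x_k)-2\alpha_ka_{k-1}^2f(x_{k-1}).
\end{aligned} \tag{7}$$

The second line holds because $\ell(u)-\langle g,u\rangle=\ell(0)\le f(0)=0$. The third is the affine function $\ell$ applied to (6), and the fourth is (5).

Since $f\ge0$ and $\alpha_k\le\alpha_{k-1}$, we may replace $\alpha_k$ by $\alpha_{k-1}$ in the last term. Both sides now telescope, and summing over iterations $0,\dots,k$ gives

$$2\alpha_ka_k^2f(x_k)\le\|y_0\|^2. \tag{8}$$

The search is accounted for as in [1]. By (1),

$$f(y_k)-f(y_k-\alpha g)=\int_0^\alpha\langle f'(y_k-tg),g\rangle\,dt\ge\bigl(\alpha-\tfrac12L\alpha^2\bigr)\|g\|^2,$$

so only numbers $\alpha>1/L$ are ever halved. Since $\alpha_{-1}\ge1/L$ by (1), every search terminates and $\alpha_k>1/(2L)$. Inserting this and $a_k\ge(k+2)/2$ into (8) proves 1).

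If $N\ge1$, then 1) gives $f(x_{N-1})\le C/(N+1)^2<\varepsilon$. The $N$ iterations that produce this point use $N$ gradients and at most $2N+h$ values of $f$, where $h$ is the total number of halvings. From $2^{-h}\alpha_{-1}=\alpha_{N-1}>1/(2L)$ we get $h\le\lfloor\log_2(2L\alpha_{-1})\rfloor$. If $N=0$, no iteration is needed, because $f(y_0)\le\langle f'(y_0),y_0\rangle\le L\|y_0\|^2\le C<\varepsilon$. This proves 2). ∎

The estimates behind the two variants in [1, §2] also follow from (8). With the constant step $\alpha_k=1/L$, it gives 1) with $C=2L\|y_0-x^*\|^2$. If $f(x)-f^*\ge\frac12\mu\|x-x^*\|^2$ on $E$ for some $\mu>0$, it shows that $f(x_k)-f^*\le\frac12(f(y_0)-f^*)$ once $(k+2)^2\ge8/(\mu\alpha_k)$. This is the restart rule of [1].

The shortest earlier proofs known to us are of three kinds.

a) One combines weighted inequalities at $x_{k-1}$ and $x^*$ and matches their quadratic terms with the expansion of a square. This is done in [1], in [2], and in [3, §5.3], where it is offered as perhaps the shortest route. The coupling and potential arguments of [4] and [5] rely on the same cancellation.

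b) One first proves the three-point inequality

$$2\alpha_k\bigl(f(x_k)-f(u)\bigr)\le\|y_k-u\|^2-\|x_k-u\|^2.$$

One then chooses the moving point $u=(1-a_k^{-1})x_{k-1}+a_k^{-1}x^*$, bounds $f(u)$ by Jensen's inequality, and rescales both norms by means of (6). See [6] and [7].

c) One introduces a rescaled objective at each iteration, identifies the iteration with a gradient step for that objective, and applies the three-point inequality to it. See [8, §4.5], which credits the argument to §4.2 of its reference [47].

Chain (7) has no quadratic terms to match, and it needs no preliminary lemma, moving comparison point, or change of objective. No potential or multipliers have to be supplied either: once $v_k$ is written down, the weights $a_k^2$ come out of the computation. This is the sense in which the proof is simpler.

The points $v_k$ occur, up to sign and index, in [1], and working with the linearization of $f$ is standard (see [6]). What we have not seen elsewhere is the use of the symmetric form (5) of the test, together with its transfer through (6). The elementary inequalities behind (7) are those of [1], so we claim no reduction in their number, which is one of the measures of simplicity studied in [9].

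**3.** Chain (7) never uses the fact that $\ell$ is tangent to $f$. For this reason it also gives the rate in Theorem 2 of [1], for the constrained problem

$$\min\{\varphi(x)\mid x\in Q\},\qquad \varphi(x)=F(f_1(x),\dots,f_m(x)).$$

Here $Q\subset E$ is closed and convex, and $F:\mathbb R^m\to\mathbb R$ is convex and positively homogeneous of degree one. Each $f_j$ is convex on $E$ and satisfies (1) with a constant $L_j\ge0$. Whenever some $\lambda\in\partial F(0)$ has $\lambda_j<0$, the function $f_j$ is required to be affine, and we take $L_j=0$.

Put $\Lambda=F(L_1,\dots,L_m)$. Let $M_y$ be the continuous convex function obtained from $\varphi$ by replacing each $f_j$ with its tangent plane at $y$. At a point $u$, the error of the $j$th replacement lies between $0$ and $\frac12L_j\|u-y\|^2$. Since $F(w)=\max\{\langle\lambda,w\rangle\mid\lambda\in\partial F(0)\}$, it follows that

$$M_y(u)\le\varphi(u)\le M_y(u)+\tfrac12\Lambda\|u-y\|^2. \tag{9}$$

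The method changes as follows. The trial point for a given $\alpha$ is the solution of

$$\min\{M_{y_k}(u)+\|u-y_k\|^2/(2\alpha)\mid u\in Q\}. \tag{10}$$

Starting from $\alpha_{k-1}$, we halve $\alpha$ until the value of $\varphi$ at the trial point is at most the minimum in (10). This determines $\alpha_k$ and $x_k$. The rules for $a_k$ and $y_k$ are unchanged.

We start from any $x_{-1}=y_0\in E$ and any $\alpha_{-1}$ with $0<1/\alpha_{-1}\le\Lambda$. In [1], $1/\alpha_{-1}$ is the value of $F$ at a vector of difference quotients lying in the intervals $[0,L_j]$. That choice meets our condition whenever it is positive, as it must be for the method to be defined.

THEOREM 2 (the rate assertion of [1, Theorem 2]). *Under the assumptions of this section, if $x^*$ minimizes $\varphi$ on $Q$, then for every $k\ge0$*

$$\varphi(x_k)-\varphi(x^*)\le4\Lambda\|y_0-x^*\|^2/(k+2)^2.$$

PROOF. Write $M=M_{y_k}$, and put

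$$g=(y_k-x_k)/\alpha_k,\qquad \ell(u)=M(x_k)+\langle g,u-x_k\rangle.$$

For $u\in Q$, compare the minimizer $x_k$ of (10) with $x_k+t(u-x_k)$, use the convexity of $M$, and let $t\downarrow0$. This gives $\ell(u)\le M(u)$, so $\ell\le\varphi$ on $Q$ by (9). The minimum in (10) equals $\frac12(\ell(y_k)+\ell(x_k))$. Hence (5) holds on $Q$ with $\varphi$ in place of $f$.

The derivation of (8) uses $\ell\le f$ and $f\ge f^*$ only at $x^*$ and $x_{k-1}$. These points lie in $Q$, except possibly $x_{-1}$, whose coefficient is zero. Therefore

$$2\alpha_ka_k^2\bigl(\varphi(x_k)-\varphi(x^*)\bigr)\le\|y_0-x^*\|^2.$$

By (9), every $\alpha\le1/\Lambda$ is accepted, so $\alpha_k>1/(2\Lambda)$. Together with $a_k\ge(k+2)/2$, this gives the assertion. ∎
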